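# Regular adaptive rates of empirical Bayes procedures are attained by a single prior in compact i.i.d. models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether choosing the prior from the data, or changing it with the sample size, can produce contraction rates that no ordinary posterior distribution has. We consider i.i.d. observations from a compact model which is continuous in total variation, and any continuous metric loss. Suppose that some procedure has its risk bounded, at each parameter value, by a rate which may depend on that value. Suppose also that the rate is regular: it starts above a positive constant, and doubling the sample size divides it by a factor bounded away from one and infinity. We prove that there is one prior, independent of the data and of the sample size, whose posterior contracts at this rate at all parameter values and all sample sizes. No logarithmic factor is lost, and no testing, entropy or prior mass condition is needed. The prior depends on the loss and on the rate, and comes from a fixed point theorem. We also show that the decay condition cannot be weakened to monotonicity: in an explicit model, a maximum marginal likelihood procedure attains a rate which every prior misses, in the worst case over the parameter, by a power of $\log\log n$. Applications are given to supremum norm loss, a quadratic functional and monotone densities.

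## 1. Introduction

A prior on a large parameter space usually has a hyper-parameter $\lambda$, whose best value depends on the unknown truth. The empirical Bayes (EB) method estimates $\lambda$, for instance by the maximum marginal likelihood estimator (MMLE) $\hat\lambda_n$, and reports $\Pi(\cdot\mid\mathbf x_n;\hat\lambda_n)$. The hierarchical method puts a prior on $\lambda$. In theoretical work, the ingredients of both methods often depend on the sample size $n$. A Bayesian who fixes one prior and then updates it has neither of these freedoms. It is natural to ask what this restriction costs.

Rousseau and Szabó [20] described the contraction rate of the MMLE posterior at each individual parameter $\theta_0$. It is governed by the smallest, over $\lambda$, of the solutions of

$$\Pi\big(\|\theta-\theta_0\|\le K\epsilon_n(\lambda)\mid\lambda\big)=e^{-n\epsilon_n(\lambda)^2}.\tag{1.1}$$

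They also proved that a hierarchical posterior has the same rate at $\theta_0$. Their theory concerns losses for which exponentially powerful tests exist. It requires entropy and change of measure conditions on the family of priors, which may depend on $n$.

Within the testing approach, Gao and Zhou [6] found a block prior that does not depend on $n$ and adapts to smoothness without logarithmic loss. Much less is known for other losses. Hoffmann, Rousseau and Schmidt-Hieber [9] showed that the testing approach can fail for them. They asked whether, given an experiment and a loss, there is a generic construction of a prior with the minimax rate, and whether it can be made adaptive. Their construction uses sieves that depend on $n$ and a combinatorial condition on the model.

There are also general existence results of a different kind. Minimax arguments give priors, again depending on $n$, whose Bayes *estimators* have optimal rates [19, Section 7]. Ryabko [21] proved that Bayesian mixtures suffice for sequential prediction under cumulative logarithmic loss. Neither result controls where the posterior puts its mass. In the other direction, it is classical that posterior contraction yields an estimator with the same rate [7].

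In this paper we show that the agreement between empirical and full Bayes rates found in [20] reflects a general fact. More precisely, consider a compact i.i.d. model which is continuous in total variation, and a continuous metric loss $d$. Suppose that some procedure has risk at most $\epsilon_n(\theta)$ at each $\theta$. Assume that $\epsilon_1\ge1$ and that $\epsilon_{2n}(\theta)/\epsilon_n(\theta)$ stays in a compact subinterval of $(0,1)$. Then one prior $\Pi$ satisfies

$$E_\theta\sup_{n'\ge n}\Pi\big(t:d(t,\theta)>M\epsilon_n(\theta)\mid\mathbf x_{n'}\big)\le CM^{-c}\tag{1.2}$$

for all $\theta$, all $M>0$ and all $n=1,2,4,\dots$. The dependence of the rate on $\theta$ is otherwise arbitrary. In particular it need not come from nested smoothness classes. For such models and rates this answers the existence question in [9], including its adaptive part, with a prior that does not depend on $n$.

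The difficulty is to serve all sample sizes at once. One cannot simply mix priors designed for different $n$, since for a general loss a component designed for one sample size may dominate the posterior at another. We prove instead that *every* finitely supported prior behaves well, at all sample sizes, at one of its own atoms. The Knaster–Kuratowski–Mazurkiewicz lemma [10] then gives a prior that behaves well everywhere.

Fixed point theorems have been used to turn Bayesian averages into pointwise statements by Levin [13] and by Müller and Norets [15]. To find the good atom we adapt the region growing argument of graph partitioning [12], and grow the region in the parameter and in the sample size together. A related multiscale existence theorem, with a different proof, is that of Vol'berg and Konyagin [23] on doubling measures.

The main results are Theorem 2.1 and Corollary 2.1. Theorem 2.2 shows that for rates which are allowed to stagnate, the MMLE can do strictly better than every prior. Section 3 gives three applications. The proofs are in Section 4, with two technical lemmas proved in the appendix.

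### 1.1. Notations and setup

The observations $x_1,x_2,\dots$ are i.i.d. with a jointly measurable density $p_\theta$, $\theta\in\Theta$, with respect to a $\sigma$-finite measure $\mu$. Without loss of generality $\mu$ is a probability measure. We write $\mathbf x_n=(x_1,\dots,x_n)$, $p_\theta^n$ for its density, and $P_\theta$, $E_\theta$ for probability and expectation under $\theta$. For a prior $\pi$ put

$$m_\pi(\mathbf x_n)=\int p_t^n(\mathbf x_n)\,\pi(dt),\qquad \pi(dt\mid\mathbf x_n)=\frac{p_t^n(\mathbf x_n)\,\pi(dt)}{m_\pi(\mathbf x_n)}.$$

The posterior is the zero measure if $m_\pi(\mathbf x_n)\in\{0,\infty\}$.

The quantity of interest is $\psi(\theta)$, which takes values in a separable metric space $(\mathbb D,d)$. It may be $\theta$ itself or a functional. Inside $d$ we write $\theta$ in place of $\psi(\theta)$.

A *procedure* is a sequence of Markov kernels $Q_n(dz\mid\mathbf x_n)$ into $\mathbb D$. Examples are point estimators, EB posteriors for any family of priors and any selection rule, posteriors for priors depending on $n$, and tempered or variational posteriors. We write $u\lesssim v$ if $u\le Cv$ for a constant $C$.

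## 2. Contraction rates of a fixed prior and of empirical Bayes procedures

Fix positive integers $n_0,n_1,\dots$ with $n_{j+1}\ge2n_j$. The main case is $n_j=2^j$. Let $\Theta_0$ be any non-empty subset of $\Theta$, and let $r_j(\theta)\in(0,\infty)$ be the target rate at $\theta\in\Theta_0$ for sample size $n_j$. We consider the following assumptions.

- **(A1)** [model] The space $\Theta$ is compact and metrizable. The map $\theta\mapsto p_\theta$ is continuous into $L_1(\mu)$, and $\psi$ is continuous.

- **(A2)** [regular rate] There are $0<a\le A<\infty$ such that, for all $\theta\in\Theta_0$ and $j\ge0$,
$$r_0(\theta)\ge1,\qquad 2^{-A}r_j(\theta)\le r_{j+1}(\theta)\le2^{-a}r_j(\theta).\tag{2.1}$$

- **(A3)** [attainability] There are a procedure $(Q_n)$ and $s\in(0,1]$ such that, for all $\theta\in\Theta_0$ and $j\ge0$,
$$E_\theta\int d(z,\theta)^s\,Q_{n_j}(dz\mid\mathbf x_{n_j})\le r_j(\theta)^s.\tag{2.2}$$

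No continuity or measurability of $\theta\mapsto r_j(\theta)$ is assumed.

**Remark 2.1.** A risk bound of any order greater than one implies (2.2), by Jensen's inequality. A tail bound $E_\theta Q_{n_j}(d(z,\theta)>Mr_j(\theta)\mid\mathbf x_{n_j})\lesssim M^{-u}$ with some $u>0$ also implies it, once $r_j$ is multiplied by a constant. A statement of convergence in probability with no tail bound is not enough to verify (A3).

**Remark 2.2.** With $n_j=2^j$, condition (A2) covers the rates $n^{-\gamma(\theta)}$ with $a\le\gamma(\theta)\le A$. With $n_j=2^{2^j}$ it covers $(\log_2 n)^{-\gamma(\theta)}$. The condition is preserved under infima, so it covers oracles over families of such rates.

A solution of (1.1) is non-increasing in $n$, while $n\epsilon_n(\lambda)^2$ is non-decreasing. On the dyadic grid it therefore always satisfies the lower bound on $r_{j+1}/r_j$, with $A=1/2$. For such rates the substantial requirement is $a>0$.

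### 2.1. Existence of the prior

**Theorem 2.1.** *Assume (A1)–(A3), and let $c=s/\{128(4As+1)\}$. There is a Borel probability measure $\Pi$ on $\Theta$ such that, for every $\theta\in\Theta_0$, the posterior is $P_\theta$-almost surely a probability measure for all $n$, and*

$$E_\theta\sup_{n\ge n_j}\int d(t,\theta)^c\,\Pi(dt\mid\mathbf x_n)\le C\,r_j(\theta)^c,\qquad j\ge0.\tag{2.3}$$

*The constant $C$ depends only on $a$, $A$ and $s$. In particular, for all $M>0$,*

$$\sup_{j\ge0}\ \sup_{\theta\in\Theta_0}E_\theta\sup_{n\ge n_j}\Pi\big(t:d(t,\theta)>Mr_j(\theta)\mid\mathbf x_n\big)\le CM^{-c}.\tag{2.4}$$

The proof is given in Sections 4.1 and 4.2.

A posterior is itself a procedure. Hence (2.3) implies (A3), with exponent $c$ and rate $C^{1/c}r_j$, and the theorem is a characterization. Under (A1), a regular rate is attained up to a constant, in a risk of some positive order, by the posterior of a fixed prior if and only if it is so attained by some procedure.

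The next result starts from a procedure and does not require its rates to be known in advance.

**Corollary 2.1.** *Assume (A1). Let $(Q_n)$ be any procedure, for instance an MMLE empirical Bayes posterior, and let $s\in(0,1]$ and $0<a<A<\infty$. There is a prior $\Pi$ with the following property. Let $\mathcal F\subset\Theta$ be any set, and let $\epsilon_n=n^{-\gamma}(\log(n+1))^\kappa$ with $a<\gamma<A$ and $\kappa\in\mathbb R$. If*

$$\sup_{\theta\in\mathcal F}E_\theta\int d(z,\theta)^s\,Q_n(dz\mid\mathbf x_n)=O(\epsilon_n^s),$$

*then for every $M_n\to\infty$,*

$$\sup_{\theta\in\mathcal F}E_\theta\Pi\big(t:d(t,\theta)>M_n\epsilon_n\mid\mathbf x_n\big)\to0.$$

The same prior serves all $\mathcal F$, $\gamma$ and $\kappa$. The proof is given in Section 4.3.

**Remark 2.3.** These are existence results. The prior depends on the model, the loss and the rate. Unlike the hierarchical prior in [20], it need not be a mixture of the priors used by the EB procedure. We make no claim about its computation or about the coverage of its credible sets, and the constants have not been optimized.

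### 2.2. A rate attained by the MMLE and by no prior

Theorem 2.1 becomes false if $a=0$ is allowed, even when the rate tends to zero uniformly.

**Theorem 2.2.** *Let $\Theta=\{0\}\cup\{1/k:k\ge1\}$ with the usual distance, and $n_j=2^j$. There are a model satisfying (A1) and a rate with*

$$r_0\ge1,\qquad r_j/4\le r_{j+1}\le r_j,\qquad\sup_\theta r_j(\theta)\to0,$$

*for which the following hold.*

*(i) The MMLE for the family $\Pi(\cdot\mid\lambda)=\delta_\lambda$, $\lambda\in\Theta$, satisfies $E_\theta|\hat\lambda_{n_j}-\theta|\le r_j(\theta)$ for all $\theta$ and $j$.*

*(ii) For every prior $\Pi$ on $\Theta$ and every $\gamma\in(0,1)$,*

$$\limsup_{j\to\infty}\ \sup_{\theta\in\Theta}E_\theta\Pi\big(t:|t-\theta|>(\log j)^\gamma r_j(\theta)\mid\mathbf x_{n_j}\big)>0.$$

The proof is given in Section 4.4. Here $\log j\sim\log\log n_j$, and the parameter at which the prior fails may change with $j$. The reason for the loss is that a fixed prior must divide its mass among many scales at which errors are equally costly. The same mechanism produces iterated logarithms in Bayesian model selection; see [17].

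## 3. Applications

Each result below combines Section 2 with a known risk bound for an estimator. The proofs are in Section 4.5.

### 3.1. Density estimation in supremum norm

Let $\|\cdot\|_{C^\beta}$ be the Hölder norm on $\mathbb R$, based on $\lceil\beta\rceil-1$ derivatives. Fix $0<\beta_1<\beta_2<\infty$ and $L>0$. Let $\Theta$ be the set of densities that vanish outside $[0,1]$ and satisfy $\|f\|_{C^{\beta_1}}\le L$, assumed non-empty.

**Proposition 3.1.** *There is a prior on $\Theta$ such that, for all $\beta\in[\beta_1,\beta_2]$, $L'>0$ and $M_n\to\infty$,*

$$\sup_{f\in\Theta:\ \|f\|_{C^\beta}\le L'}E_f\Pi\big(g:\|g-f\|_\infty>M_n(\log n/n)^{\beta/(2\beta+1)}\mid\mathbf x_n\big)\to0.$$

The generic construction of [9] gives this rate with a prior depending on $n$, for $\beta_1>1/2$ and densities bounded away from zero. Explicit adaptive priors are studied in [3, 16], also for densities bounded away from zero. Here the density may vanish and $\beta_1$ is arbitrary.

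### 3.2. A quadratic functional in the white noise model

Let each observation be $\theta+\xi$, where $\xi$ is a sequence of independent standard normal variables. By sufficiency, $n$ observations are equivalent to the white noise model with noise level $n^{-1/2}$. Write $\mathcal S_\beta(L)=\{\theta:\sum_i i^{2\beta}\theta_i^2\le L\}$ and

$$\epsilon_n(\beta)=\big(\sqrt{\log n}/n\big)^{4\beta/(4\beta+1)}\ \text{ if }\beta\le1/4,\qquad\epsilon_n(\beta)=n^{-1/2}\ \text{ if }\beta>1/4.$$

These are the optimal adaptive rates for estimating $\|\theta\|_2^2$; see [5].

**Proposition 3.2.** *For all $\beta_1,L>0$ there is a prior on $\mathcal S_{\beta_1}(L)$ such that, for all $\beta\ge\beta_1$ and $M_n\to\infty$,*

$$\sup_{\theta\in\mathcal S_\beta(L)}E_\theta\Pi\big(t:\big|\|t\|_2^2-\|\theta\|_2^2\big|>M_n\epsilon_n(\beta)\mid\mathbf x_n\big)\to0.$$

The series priors analysed in [4] require the posterior of this functional to be recentred when $1/4<\beta<1/2$. Here no correction is made, and the range $\beta\le1/4$ is included.

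### 3.3. Monotone densities

Let $\Theta$ be the set of non-increasing densities on $[0,1]$ bounded by $L\ge1$. Let $k(f)\in\mathbb N\cup\{\infty\}$ be the smallest number of intervals in a partition on which $f$ is piecewise constant.

**Proposition 3.3.** *There are a prior on $\Theta$ and constants $c,C_L>0$ such that, for all $f\in\Theta$, $n\ge1$ and $M>0$,*

$$E_f\Pi\Big(g:\|g-f\|_1>M\min\big\{n^{-1/3},\sqrt{k(f)/n}\big\}\Bigm|\mathbf x_n\Big)\le C_LM^{-c}.$$

For the usual mixture priors, the rate obtained in [22] is $(\log n/n)^{1/3}$. The prior above has the minimax rate on $\Theta$ and the parametric rate at every step density, both without logarithms.

## 4. Proofs

In Sections 4.1 and 4.2 and in the appendix, $C$ denotes constants that depend only on $a$, $A$ and $s$. We put

$$\tau=2^{1/4},\qquad H=A+\frac1{4s},\qquad\nu=\frac1{16H},\qquad b=\frac{a\nu}2.$$

Then $c=\nu/32$, $\nu\le s/4$ and $0<b\le1$. We use repeatedly that $d^u$ satisfies the triangle inequality when $0<u\le1$.

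### 4.1. Proof of Theorem 2.1

The main step is the following proposition, proved in Section 4.2.

**Proposition 4.1.** *Assume (A2) and (A3). There is $C_*=C_*(a,A,s)$ such that every prior $\pi$ with finite support in $\Theta_0$ has an atom $\theta$ for which, for all $i\ge0$,*

$$E_\theta\max_{n_i\le n\le n_{i+1}}\int d(t,\theta)^c\,\pi(dt\mid\mathbf x_n)\le C_*r_i(\theta)^c,\tag{4.1}$$

$$P_\theta\big(m_\pi(\mathbf x_{n_{i+1}})<8^{-i}\big)\le C_*r_i(\theta)^c.\tag{4.2}$$

Let $\mathcal P$ be the set of Borel probability measures on $\Theta$. It is compact and metrizable for weak convergence. For $\theta\in\Theta_0$, let $\mathcal C_\theta$ be the set of $\pi\in\mathcal P$ that satisfy (4.1) and (4.2) for all $i$.

We first show that $\mathcal C_\theta$ is closed. Let $\pi_k\in\mathcal C_\theta$ converge weakly to $\pi$, and let $g:\Theta\to\mathbb R$ be continuous. Since $\|p_t^n-p_{t'}^n\|_1\le n\|p_t-p_{t'}\|_1$, the map $t\mapsto g(t)p_t^n$ is continuous into $L_1(\mu^n)$. By a partition of unity, it is a uniform limit of finite sums $\sum_l\phi_l(t)g_l$, with $\phi_l$ continuous and $g_l\in L_1(\mu^n)$. Therefore

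$$\int g(t)p_t^n\,\pi_k(dt)\to\int g(t)p_t^n\,\pi(dt)\quad\text{in }L_1(\mu^n).$$

Fix $i$. Along a subsequence this convergence holds almost everywhere, for $g=1$, for $g=d(\cdot,\theta)^c$ and for all $n\le n_{i+1}$. The posterior integrals in (4.1) then converge wherever $m_\pi(\mathbf x_n)>0$. Where $m_\pi(\mathbf x_n)=0$, the integral for $\pi$ is zero. So the random variable in (4.1) for $\pi$ is at most the lower limit of those for $\pi_k$. The same is true of the indicator in (4.2), because the inequality defining it is strict. Fatou's lemma gives $\pi\in\mathcal C_\theta$.

The lemma of Knaster, Kuratowski and Mazurkiewicz [10] states the following. Let $K_1,\dots,K_N$ be closed subsets of the probability simplex in $\mathbb R^N$. If every point of the simplex belongs to some $K_l$ for which its $l$th coordinate is positive, then $\bigcap_lK_l\ne\emptyset$.

By Proposition 4.1 this applies to the priors on any finite subset of $\Theta_0$. Hence the sets $\mathcal C_\theta$ have the finite intersection property. By compactness there is $\Pi\in\bigcap_{\theta\in\Theta_0}\mathcal C_\theta$.

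If $m_\Pi(\mathbf x_n)=0$, then $m_\Pi(\mathbf x_{n'})=0$ for all $n'\ge n$. Letting $i\to\infty$ in (4.2) shows that this event is $P_\theta$-null. Also $m_\Pi$ is finite almost everywhere, so the posterior is almost surely a probability measure. Summing (4.1) over $i\ge j$ and using $r_i\le2^{-a(i-j)}r_j$ gives (2.3). Markov's inequality gives (2.4). $\square$

### 4.2. Proof of Proposition 4.1

Fix $\pi$, and let $F$ be its finite set of atoms.

We first replace the procedure by estimators. For each $j$, let $T_j=T_j(\mathbf x_{n_j})$ be the first element of a fixed dense sequence in $\mathbb D$ that minimizes $z'\mapsto\int d(z',z)^sQ_{n_j}(dz\mid\mathbf x_{n_j})$ to within $2^{-Ajs}$. Then

$$d(T_j,\theta)^s\le2\int d(z,\theta)^sQ_{n_j}(dz\mid\mathbf x_{n_j})+2^{-Ajs}.$$

By (2.1) we have $r_j\ge2^{-Aj}$. Writing $O_j=d(T_j,T_{j+1})$, we obtain

$$E_\theta d(T_j,\theta)^s\le3r_j(\theta)^s,\qquad E_\theta O_j^s\le6r_j(\theta)^s,\qquad\theta\in F.\tag{4.3}$$

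The distance between the posterior and the estimator is measured by

$$W_i=\max\Big\{\mathbf 1\{m_\pi(\mathbf x_{n_{i+1}})<8^{-i}\},\ \max_{n_i\le n\le n_{i+1}}\Big(\int d(T_i,t)^{\nu/2}\pi(dt\mid\mathbf x_n)\Big)^2\Big\}.$$

Both $O_i$ and $W_i$ are functions of $n_{i+1}$ observations, so their laws can be estimated from a larger sample. The rate $r_j(\theta)$ cannot in general be estimated, and we use quantiles of the $O_i$ in its place.

For $\theta,\theta'\in F$ define

$$\Delta_i(\theta,\theta')=\max_{Y\in\{O_i,W_i\}}\sup_y|P_\theta(Y\le y)-P_{\theta'}(Y\le y)|,\qquad\rho_j=100\max_{0\le i\le j}\tau^{j-i}\Delta_i.$$

The $\rho_j$ are pseudo-metrics on $F$, and

$$\rho_{j+1}\ge\tau\rho_j.\tag{4.4}$$

We write $\rho_j(\theta,B)$ for the distance from $\theta$ to a set $B$. Let $q_i(\theta,u)=\inf\{y\ge0:P_\theta(O_i>y)\le u\}$ and

$$w_j(\theta)=\max\Big\{2^{-Hj},\ \max_{0\le i\le j}2^{-H(j-i)}q_i\big(\theta,\tau^{-(j-i)}\big)\Big\}^{\nu}.$$

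Since $q_i(\theta,u)$ is non-increasing in $u$ and $H\nu=1/16$, we have $w_{j+1}\ge w_j/2$. Also $w_0=1$.

**Lemma 4.1.** *For all $\theta,\theta'\in F$ and $i,j\ge0$:*

*(i) $\big(E_\theta d(T_i,\theta)^{2\nu}\big)^{1/2}\le C\sum_{m\ge i}w_m(\theta)$.*

*(ii) If $\rho_j(\theta,\theta')\le50$, then $w_j(\theta')\le Cr_j(\theta)^\nu$.*

**Lemma 4.2.** *There are functions $S_i:F\to[0,\infty)$ such that*

$$E_\theta W_i^{1/2}\le CS_i(\theta)^{1/2},\qquad\theta\in F,\tag{4.5}$$

*and such that, for every $h:F\to[0,\infty)$ which is $1$-Lipschitz for $\rho_i$,*

$$\int e^{-2h}S_i\,d\pi\le8^{-i}+C\sum_{m\ge i}\int e^{-2h}w_m\,d\pi.\tag{4.6}$$

These two lemmas are proved in the appendix. Inequality (4.6) says that the posterior behaves well on local averages. The next lemma passes from such averages to a single point.

**Lemma 4.3.** *There are $\theta^*\in F$, integers $0=j_0<j_1<\cdots$ and points $\theta_k\in F$ with the following properties. Let $k(i)$ be defined by $j_{k(i)}\le i<j_{k(i)+1}$. For every $k\ge1$ we have $\rho_{j_k}(\theta^*,\theta_k)\le50$ and*

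$$S_i(\theta_k)\le C\,4^{k-k(i)}\,2^{a\nu(j_k-i)}\,w_{j_k}(\theta_k),\qquad0\le i<j_k.\tag{4.7}$$

*Proof.* Put $v_m=2^{bm}w_m$, so that $v_0=1$ and $v_{m+1}\ge v_m/2$. Lemma 4.1(ii) with $\theta'=\theta$ gives $v_m(\theta)\le C2^{-bm}r_0(\theta)^\nu$. Hence $v_m\to0$ uniformly on $F$.

We construct integers $j_k$, non-empty sets $G_k\subset B_k\subset F$ and numbers $V_k>0$. Write $h_k=\rho_{j_k}(\cdot,B_k)$. For $k\ge0$ they will satisfy

$$\int_{\{h_k\le u\}}v_m\,d\pi\le e^uV_k\qquad\text{for all }u\ge0,\ m\ge j_k.\tag{4.8}$$

For $k\ge1$ they will also satisfy

$$V_k=\int_{B_k}v_{j_k}\,d\pi\ge V_{k-1}/4,\qquad\max_{\theta\in B_k}\rho_{j_{k-1}+1}(\theta,G_{k-1})\le9.\tag{4.9}$$

To start, take $B_0=G_0=B_1=F$, $j_0=0$ and $V_0=\max_{m\ge0}\int v_m\,d\pi\ge1$. Let $j_1$ maximize $\int v_m\,d\pi$ over $m\ge1$, and let $V_1$ be this maximum. Then (4.8) holds for $k=0,1$, and (4.9) holds for $k=1$.

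Suppose now that $k\ge1$ and that the construction has reached $B_k$, $j_k$ and $V_k$. By (4.4), (4.9) and the triangle inequality,

$$\rho_{j_l}(\theta,G_l)\le9\sum_{m=l}^{k-1}\tau^{-(j_m+1-j_l)}\le\frac9{\tau-1}<50,\qquad\theta\in B_k,\ l<k.\tag{4.10}$$

*Choice of $G_k$.* Let $i<j_k$ and $l=k(i)$, so that $l<k$ and $l\le i$. The function $h_l$ is $1$-Lipschitz for $\rho_{j_l}$, and hence for $\rho_i$. For $m\ge i$, (4.8) gives

$$\int e^{-2h_l}v_m\,d\pi=\int_0^\infty2e^{-2u}\int_{\{h_l\le u\}}v_m\,d\pi\,du\le2V_l.$$

Moreover $2^{bi}8^{-i}\le4^{-l}\le V_l$, and $h_l\le50$ on $B_k$ by (4.10). So (4.6) yields

$$2^{bi}\int_{B_k}S_i\,d\pi\le e^{100}\Big(V_l+C\sum_{m\ge i}2^{-b(m-i)}V_l\Big)\le C4^{k-k(i)}V_k.$$

Consequently the function

$$U_k=\sum_{i<j_k}4^{-(k-k(i))}\,2^{-b(j_k-i)}\,2^{bi}S_i$$

satisfies $\int_{B_k}U_k\,d\pi\le C_1V_k$, where $C_1$ depends only on $a,A,s$. Define

$$G_k=\{\theta\in B_k:U_k(\theta)\le2C_1v_{j_k}(\theta)\}.$$

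Then $\int_{B_k\setminus G_k}v_{j_k}\,d\pi\le V_k/2$, and hence $\int_{G_k}v_{j_k}\,d\pi\ge V_k/2$. Since $2b=a\nu$, every point of $G_k$ satisfies (4.7) with constant $2C_1$.

*Choice of $B_{k+1}$ and $j_{k+1}$.* Put $g=\rho_{j_k+1}(\cdot,G_k)$ and

$$\Phi(u,m)=e^{-u}\int_{\{g\le u\}}v_m\,d\pi,\qquad u\ge0,\ m\ge j_k+1.$$

Since $F$ is finite and $v_m\to0$, the function $\Phi$ has a maximizer $(u^*,m^*)$. Set

$$B_{k+1}=\{g\le u^*\},\qquad j_{k+1}=m^*,\qquad V_{k+1}=e^{u^*}\Phi(u^*,m^*).$$

We have $\Phi(0,j_k+1)\ge\frac12\int_{G_k}v_{j_k}\,d\pi\ge V_k/4$, and so $V_{k+1}\ge V_k/4$. On the other hand $g\ge\tau h_k$, so (4.8) gives $\Phi(u,m)\le e^{-u(1-1/\tau)}V_k$. It follows that

$$u^*\le\frac{\log4}{1-1/\tau}<9.$$

This proves (4.9) for $k+1$.

If $h_{k+1}(\theta)\le u$, then $g(\theta)\le u^*+u$, because $\rho_{j_k+1}\le\rho_{j_{k+1}}$. For $m\ge j_{k+1}$, maximality therefore gives

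$$\int_{\{h_{k+1}\le u\}}v_m\,d\pi\le e^{u^*+u}\Phi(u^*+u,m)\le e^uV_{k+1}.$$

This is (4.8) for $k+1$, and the induction is complete.

As $F$ is finite, some $\theta^*$ belongs to infinitely many of the sets $B_k$. By (4.10), for each $k$ there is $\theta_k\in G_k$ with $\rho_{j_k}(\theta^*,\theta_k)\le50$. $\square$

We now show that $\theta^*$ is the required atom. Fix $i\ge0$ and write $r=r_i(\theta^*)$. Let $l\ge1$ and $k=k(i)+l$, so that $j_k\ge i+l$. By Lemma 4.1(ii) and (2.1),

$$w_{j_k}(\theta_k)\le Cr_{j_k}(\theta^*)^\nu\le C2^{-a\nu(j_k-i)}r^\nu.$$

Thus (4.7) gives $S_i(\theta_k)\le C4^lr^\nu$. By (4.5) and Markov's inequality,

$$P_{\theta_k}(W_i>16^lr^\nu)\le C2^{-l}.$$

Furthermore, $\rho_{j_k}(\theta^*,\theta_k)\le50$ implies $\Delta_i(\theta^*,\theta_k)\le\tau^{-l}$. Hence

$$P_{\theta^*}(W_i>16^lr^\nu)\le C2^{-l/4}\qquad\text{for all }l\ge1.$$

Since $16^{l/32}=2^{l/8}$, summing over $l$ gives $E_{\theta^*}W_i^{1/32}\le Cr^c$.

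This implies (4.2), by the definition of $W_i$. For $n_i\le n\le n_{i+1}$, the triangle inequality and Jensen's inequality give

$$\int d(t,\theta^*)^c\,\pi(dt\mid\mathbf x_n)\le d(T_i,\theta^*)^c+W_i^{1/32}.$$

Together with (4.3) and $c\le s$, this proves (4.1). $\square$

### 4.3. Proof of Corollary 2.1

Let $n_j=2^j$. The set $\psi(\Theta)$ has a finite diameter $D$. Replacing $d$ by $\min(d,D+1)$ preserves the hypothesis and leaves the conclusion unchanged, so we may assume that $d$ is bounded. Put

$$R_m(\theta)=\Big(E_\theta\int d(z,\theta)^sQ_{n_m}(dz\mid\mathbf x_{n_m})\Big)^{1/s},$$

and replace $R_0$ by $\max(R_0,1)$. Let $\omega(l)=2^{al}$ for $l\ge0$ and $\omega(l)=2^{Al}$ for $l<0$. Define

$$r_j(\theta)=\sup_{m\ge0}\omega(m-j)R_m(\theta),\qquad\Theta_0=\{\theta:r_0(\theta)<\infty\}.$$

The ratio $\omega(l-1)/\omega(l)$ equals $2^{-a}$ or $2^{-A}$. Hence (A2) and (A3) hold on $\Theta_0$. Let $\Pi$ be the prior of Theorem 2.1, or any prior if $\Theta_0$ is empty.

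For $\mathcal F$ and $\epsilon_n$ as in the statement, we have uniformly on $\mathcal F$

$$R_m\lesssim\epsilon_{2^m}\lesssim\epsilon_{2^j}\,2^{-\gamma(m-j)}(1+|m-j|)^{|\kappa|}.$$

Since $a<\gamma<A$, it follows that $\mathcal F\subset\Theta_0$ and $\sup_{\mathcal F}r_j\lesssim\epsilon_{2^j}$. Now apply (2.4) with $2^j\le n<2^{j+1}$. $\square$

### 4.4. Proof of Theorem 2.2

Let $y_k=\log(k+8)\ge2$ for $k\ge0$. One observation is a sequence of independent Poisson counts indexed by $k\ge1$. The $k$th count has mean $2^{-k}$ if $\theta=1/k$, and mean $2^{-k}y_k^{-2}$ otherwise. Almost surely only finitely many counts are non-zero, so the sample space can be taken countable. The total variation distance between the laws at $1/k$ and at $0$ is at most $2^{-k}$. Thus (A1) holds.

For $n$ observations, let $N_k$ be the sum of the $k$th counts and $u_k=n2^{-k}$. The likelihood ratio of $1/k$ to $0$ is

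$$L_k=y_k^{2N_k}\exp\{-u_k(1-y_k^{-2})\}.$$

It lies in $[e^{-u_k},1)$ when $N_k=0$. In particular the MMLE exists.

*Proof of (i).* The Poisson generating function gives, for $\theta\ne1/k$,

$$P_\theta(L_k\ge1)\le E_\theta\big[L_k^{1/2};N_k\ge1\big]\le\frac{u_k}{y_k}e^{-u_k(1-1/y_k)^2/2}\le\frac{u_k}{y_k}e^{-u_k/8}.$$

It also gives $P_{1/k}(L_k\le1)\le E_{1/k}L_k^{-1/2}\le e^{-u_k/8}$.

For $n=2^j$, the first bound is at most a constant times $2^{-|j-k|}/y_k$. Its sum over $k$ is $O(1/y_j)$, and its sum with weights $1/k$ is $O(1/\{(j+1)y_j\})$. Now

$$|\hat\lambda_n-\theta|\le\theta\,\mathbf 1\{\hat\lambda_n\ne\theta\}+\sum_{k:\,1/k\ne\theta}k^{-1}\mathbf 1\{L_k\ge1\}.$$

Moreover, $\hat\lambda_n\ne1/k$ requires that $L_k\le1$ or that $L_{k'}\ge1$ for some $k'\ne k$. So (i) holds with

$$r_j(\theta)=C_0\Big\{\frac{\theta+(j+1)^{-1}}{y_j}+\theta\min\big(1,2^{1/\theta-j}\big)\Big\}$$

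for a numerical constant $C_0\ge3$, the last term being zero at $\theta=0$. This rate has the stated properties.

*Proof of (ii).* Suppose that the upper limit is zero for some $\Pi$ and $\gamma$. Let

$$I_j=\{1/k:2j\le k<5j\},\qquad J_j=\Theta\cap[0,1/(6j)].$$

First take $\theta=0$ and $n=2^j$. Since $(\log j)^\gamma r_j(0)=o(1/j)$, the posterior mass of $J_j$ tends to one in probability. With probability tending to one, $N_k=0$ for all $k\ge2j$. On that event all likelihood ratios on $I_j\cup J_j$ lie in $[1/2,1]$. Therefore $\Pi(J_j)>0$ for large $j$, and

$$\Pi(I_j)/\Pi(J_j)\to0.\tag{4.11}$$

Next choose $k\in[3j,4j)$ with $\Pi(\{1/k\})\le\Pi(I_j)/j$. Fix $\gamma'\in(\gamma,1)$, and let $l$ be the integer with $2^l\le(\log j)^{\gamma'}<2^{l+1}$. Take $\theta=1/k$ and $n=2^{k+l}$. Then

$$(\log(k+l))^\gamma r_{k+l}(\theta)=o(\theta).$$

By our supposition, the posterior mass of $I_j$ must tend to one in probability.

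However, $N_k$ has mean $2^l$, so $\log L_k\le2N_k\log y_k=o_P(\log j)$. The other likelihood ratios have mean one. Hence

$$\sum_{1/k'\in I_j}\Pi(\{1/k'\})L_{k'}\le O_P(1)\,\Pi(I_j).$$

For large $j$ we have $n\le2^{5j}$. So, with probability tending to one, all likelihood ratios on $J_j$ are at least $1/2$. By (4.11), the posterior mass of $I_j$ tends to zero in probability. This is a contradiction. $\square$

### 4.5. Proofs of Propositions 3.1–3.3

*Proposition 3.1.* The set $\Theta$ is compact in supremum norm by the Arzelà–Ascoli theorem. So (A1) holds with $\mathbb D=C[0,1]$. Giné and Nickl [8] construct a spline projection estimator $\hat f_n$, depending on $\beta_2$ but not on $\beta$ or $L'$, such that

$$\sup_{\|f\|_{C^\beta}\le L'}E_f\|\hat f_n-f\|_\infty=O\big((\log n/n)^{\beta/(2\beta+1)}\big)$$

for all $0<\beta\le\beta_2$ and $L'>0$. The supremum is over densities on $\mathbb R$. Apply Corollary 2.1 to the restriction of $\hat f_n$ to $[0,1]$, with $s=1$, $a<\beta_1/(2\beta_1+1)$ and $A=1$.

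*Proposition 3.2.* The set $\mathcal S_{\beta_1}(L)$ is compact in $\ell_2$. The total variation distance between the laws at $\theta$ and $\theta'$ is at most $\|\theta-\theta'\|_2$. So (A1) holds with $\psi(\theta)=\|\theta\|_2^2$. The penalized estimator of Laurent and Massart [11], applied to the nested coordinate subspaces, satisfies

$$E_\theta\big|\hat\psi_n-\|\theta\|_2^2\big|\lesssim\frac{\|\theta\|_2}{\sqrt n}+\inf_{k\ge1}\Big\{\sum_{i>k}\theta_i^2+\frac{\sqrt{k\log(k+1)}}n\Big\}.$$

On $\mathcal S_\beta(L)$ the tail sum is at most $Lk^{-2\beta}$, so the right side is $O(\epsilon_n(\beta))$. Apply Corollary 2.1 with $s=1$, $a<\min\{1/2,4\beta_1/(4\beta_1+1)\}$ and $A=1$.

*Proposition 3.3.* The set $\Theta$ is compact in $L_1$ by Helly's theorem. So (A1) holds with $\mathbb D=L_1[0,1]$. By Birgé [2], the Grenander estimator satisfies

$$E_f\|\hat f_n-f\|_1\lesssim\|f-\bar f\|_1+\sqrt{k/n}$$

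for every partition of $[0,1]$ into $k$ intervals, where $\bar f$ is the piecewise average of $f$. For the regular partition, $\|f-\bar f\|_1\le L/k$. Hence (A3) holds with $s=1$ and

$$r_j(f)=K_L\min\big\{2^{-j/3},\sqrt{k(f)}\,2^{-j/2}\big\}$$

for some $K_L\ge1$. This rate satisfies (A2) with $a=1/3$ and $A=1/2$. Apply (2.4) with $2^j\le n<2^{j+1}$. $\square$

## Appendix A. Proof of the technical lemmas

### A.1. Proof of Lemma 4.1

(i) By the definition of $w_{m+l}$,

$$q_m(\theta,\tau^{-l})^\nu\le2^{H\nu l}w_{m+l}(\theta)=2^{l/16}w_{m+l}(\theta).$$

Splitting $(0,1]$ into the intervals $(\tau^{-l},\tau^{-(l-1)}]$ gives

$$E_\theta O_m^{2\nu}=\int_0^1q_m(\theta,u)^{2\nu}du\le\sum_{l\ge1}\tau^{-(l-1)}q_m(\theta,\tau^{-l})^{2\nu}\le\tau\sum_{l\ge1}2^{-l/8}w_{m+l}(\theta)^2.$$

By (4.3) and (2.1), $d(T_m,\theta)\to0$ almost surely under $P_\theta$. Hence $d(T_i,\theta)^\nu\le\sum_{m\ge i}O_m^\nu$. Minkowski's inequality yields

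$$\big(E_\theta d(T_i,\theta)^{2\nu}\big)^{1/2}\le\tau^{1/2}\sum_{m\ge i}\sum_{l\ge1}2^{-l/16}w_{m+l}(\theta)\le C\sum_{m\ge i}w_m(\theta).$$

(ii) Let $i\le j$ and $l=j-i$. The assumption gives $\Delta_i(\theta,\theta')\le\tau^{-l}/2$. By Markov's inequality, (4.3) and (2.1),

$$q_i(\theta',\tau^{-l})\le q_i(\theta,\tau^{-l}/2)\le(12\tau^l)^{1/s}r_i(\theta)\le12^{1/s}2^{Hl}r_j(\theta).$$

Since also $2^{-Hj}\le r_j(\theta)$, we obtain $w_j(\theta')\le12^{\nu/s}r_j(\theta)^\nu$. $\square$

### A.2. Proof of Lemma 4.2

For $m<i$, the sample $\mathbf x_{n_i}$ contains $2^{i-m-1}$ disjoint blocks of length $n_{m+1}$. Evaluate $O_m$ and $W_m$ on each block, and form the two empirical distribution functions. Let $\hat\Delta_{m,i}(\theta)$ be the larger of their supremum distances from the corresponding distribution functions under $P_\theta$. Put $\hat\Delta_{i,i}=1$ and

$$Z_i(\theta)=100\max_{0\le m\le i}\tau^{i-m}\hat\Delta_{m,i}(\theta).$$

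This is a function of $\theta$ and $\mathbf x_{n_i}$. For every sample, the triangle inequality gives

$$\rho_i(\theta,\theta')\le Z_i(\theta)+Z_i(\theta').\tag{A.1}$$

We use the Dvoretzky–Kiefer–Wolfowitz inequality [14]. It states that the empirical distribution function of $N$ i.i.d. variables is at supremum distance greater than $u$ from the true one with probability at most $2e^{-2Nu^2}$. Thus, for $z\ge1$,

$$P_\theta\big(Z_i(\theta)>100z\big)\le4\sum_{l\ge1}\exp(-2^{l/2}z^2)\le Ce^{-z^2}.$$

In particular $E_\theta e^{4Z_i(\theta)}\le C$. Define

$$S_i(\theta)=E_\theta\big[e^{-2Z_i(\theta)}W_i\big].$$

The Cauchy–Schwarz inequality gives (4.5).

Now let $h\ge0$ be $1$-Lipschitz for $\rho_i$, and put

$$\hat h=\min_{t\in F}\{h(t)+Z_i(t)\}.$$

This is a non-negative function of $\mathbf x_{n_i}$. By (A.1), $|\hat h-h(\theta)|\le Z_i(\theta)$ for all $\theta\in F$.

Let $\mathbb P$ and $\mathbb E$ refer to the joint law of $\vartheta\sim\pi$ and of data drawn from $P_\vartheta$. Then

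$$\int e^{-2h}S_i\,d\pi\le\mathbb E\big[e^{-2\hat h}W_i\big]\le\mathbb P\big(m_\pi(\mathbf x_{n_{i+1}})<8^{-i}\big)+\mathbb E\max_{n_i\le n\le n_{i+1}}Y_n^2,$$

where

$$Y_n=e^{-\hat h}\int d(T_i,t)^{\nu/2}\pi(dt\mid\mathbf x_n)=\mathbb E\big[e^{-\hat h}d(T_i,\vartheta)^{\nu/2}\bigm|\mathbf x_n\big],\qquad n\ge n_i.$$

The probability is at most $8^{-i}$, because $m_\pi$ is the density of the data under $\mathbb P$ and $\mu$ is a probability measure.

The sequence $(Y_n)$ is a martingale. By Doob's $L_2$ maximal inequality [1] and Jensen's inequality,

$$\mathbb E\max_nY_n^2\le4\,\mathbb E\big[e^{-2\hat h}d(T_i,\vartheta)^\nu\big]\le4\int e^{-2h(\theta)}E_\theta\big[e^{2Z_i(\theta)}d(T_i,\theta)^\nu\big]\,\pi(d\theta).$$

By the Cauchy–Schwarz inequality and Lemma 4.1(i), the inner expectation is at most $C\sum_{m\ge i}w_m(\theta)$. This proves (4.6). $\square$

## References

[1] Doob, J. L. (1953). *Stochastic Processes*. Wiley, New York.

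[2] Birgé, L. (1989). The Grenander estimator: a nonasymptotic approach. *Ann. Statist.* **17**, 1532–1549.

[3] Castillo, I. and Mismer, R. (2021). Spike and slab Pólya tree posterior densities: adaptive inference. *Ann. Inst. Henri Poincaré Probab. Stat.* **57**, 1521–1548.

[4] Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* **43**, 2353–2383.

[5] Efromovich, S. and Low, M. (1996). On optimal adaptive estimation of a quadratic functional. *Ann. Statist.* **24**, 1106–1125.

[6] Gao, C. and Zhou, H. H. (2016). Rate exact Bayesian adaptation with modified block priors. *Ann. Statist.* **44**, 318–345.

[7] Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28**, 500–531.

[8] Giné, E. and Nickl, R. (2010). Adaptive estimation of a distribution function and its density in sup-norm loss by wavelet and spline projections. *Bernoulli* **16**, 1137–1163.

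[9] Hoffmann, M., Rousseau, J. and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. *Ann. Statist.* **43**, 2259–2295.

[10] Knaster, B., Kuratowski, C. and Mazurkiewicz, S. (1929). Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fund. Math.* **14**, 132–137.

[11] Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28**, 1302–1338.

[12] Leighton, T. and Rao, S. (1999). Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* **46**, 787–832.

[13] Levin, L. A. (1976). Uniform tests of randomness. *Soviet Math. Dokl.* **17**, 337–340.

[14] Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18**, 1269–1283.

[15] Müller, U. K. and Norets, A. (2016). Coverage inducing priors in nonstandard inference problems. *J. Amer. Statist. Assoc.* **111**, 1233–1241.

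[16] Naulet, Z. (2022). Adaptive Bayesian density estimation in sup-norm. *Bernoulli* **28**, 1284–1308.

[17] van der Pas, S. and Grünwald, P. (2018). Almost the best of three worlds: risk, consistency and optional stopping for the switch criterion in nested model selection. *Statist. Sinica* **28**, 229–253.

[18] Petrone, S., Rousseau, J. and Scricciolo, C. (2014). Bayes and empirical Bayes: do they merge? *Biometrika* **101**, 285–302.

[19] Ritov, Y., Bickel, P. J., Gamst, A. C. and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? *Statist. Sci.* **29**, 619–639.

[20] Rousseau, J. and Szabó, B. (2017). Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. *Ann. Statist.* **45**, 833–865. arXiv:1504.04814.

[21] Ryabko, D. (2017). Universality of Bayesian mixture predictors. *Proc. 28th Int. Conf. Algorithmic Learning Theory*, 57–71.

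[22] Salomond, J.-B. (2014). Concentration rate and consistency of the posterior distribution for selected priors under monotonicity constraints. *Electron. J. Stat.* **8**, 1380–1404.

[23] Vol'berg, A. L. and Konyagin, S. V. (1987). On measures with the doubling condition. *Izv. Akad. Nauk SSSR Ser. Mat.* **51**, 666–675.
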